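\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ind}{\mathrm{Ind}}

\title[Signature-based reliability and exchangeable states]{On signature-based reliability and exchangeable states: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marichal, Mathonet, and Waldhauser proved that, for $n\geqslant 3$ components with arbitrarily distributed lifetimes, Samaniego's signature formula gives the reliability of all coherent systems at a given time exactly when the component states at that time are exchangeable. Their proof constructs $2^n-1$ linearly independent coherent structure functions. We give a shorter proof, with no rank argument and no case distinction on $n$: we change a $k$-out-of-$n$ system at a single state and subtract the two resulting formulas. For lifetimes without ties, the same argument gives their characterization of the formula based on the probability signature.
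\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $n\geqslant 3$ and a set $[n]=\{1,\ldots,n\}$ of components. A system built on them is specified by its \emph{structure function} $\phi\colon 2^{[n]}\to\{0,1\}$, where $\phi(A)=1$ means that the system works when $A$ is the set of working components. A component $i$ is \emph{essential} if $\phi(B)\neq\phi(B\cup\{i\})$ for some $B\subseteq[n]\setminus\{i\}$. We write $\Phi_n$ for the set of \emph{coherent} structure functions, namely the nondecreasing ones for which all components are essential. Each of them satisfies $\phi(\varnothing)=0$.

The components have random lifetimes $X_1,\ldots,X_n$, with joint c.d.f.\ $F$ and order statistics $X_{1:n}\leqslant\cdots\leqslant X_{n:n}$, and the system has lifetime $T$. For $t>0$, put $\overline{F}_S(t)=\Pr(T>t)$ and $\overline{F}_{k:n}(t)=\Pr(X_{k:n}>t)$. The \emph{state} of component $i$ at time $t$ is the indicator $\chi_i(t)=\Ind(X_i>t)$.

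For absolutely continuous i.i.d.\ lifetimes, Samaniego~\cite{Sam85} found the decomposition
\begin{equation}\label{eq:prob}
\overline{F}_S(t)=\sum_{k=1}^n\Pr(T=X_{k:n})\,\overline{F}_{k:n}(t),
\end{equation}
whose coefficients form the \emph{signature} of the system. Boland's expression~\cite{Bol01} for these coefficients turns it into
\begin{equation}\label{eq:struct}
\overline{F}_S(t)=\sum_{k=1}^n(\phi_{n-k+1}-\phi_{n-k})\,\overline{F}_{k:n}(t),
\qquad\text{where}\quad
\phi_j=\frac{1}{\binom nj}\sum_{|A|=j}\phi(A).
\end{equation}

The main theorem of Marichal, Mathonet, and Waldhauser~\cite[Thm.~4]{MMW11} states that, for any $F$ and any $t>0$, formula \eqref{eq:struct} is valid for all $\phi\in\Phi_n$ if and only if $\chi_1(t),\ldots,\chi_n(t)$ are exchangeable. As they point out, Dukhovny~\cite[Thm.~4]{Duk07} had proved the version in which inessential components are allowed. Conditions in terms of the marginals and the copula of $F$ were later given in \cite{NavFer20,NRS21}.

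The difficulty is to deduce exchangeability from coherent systems alone, since the series system on a proper subset of $[n]$ is then unavailable. In \cite[Lemma~2 and Appendix~A]{MMW11} this is done by a rank argument, for which $2^n-1$ members of $\Phi_n$ are constructed and shown to be linearly independent. The construction uses a permutation with cycles of odd length, chosen according to the parity of $n$, and the case $n=4$ is treated separately. The later extension to pairs of systems \cite[Prop.~3.7]{MMNP17} relies on the same appendix, and we know of no other earlier argument for this step.

We prove the theorem in full (Theorem~\ref{thm:main}) without that construction. In its place we use one observation: for every nonempty proper subset $A$ of $[n]$, a suitable $k$-out-of-$n$ system stays coherent when its value at $A$ is switched (Lemma~\ref{lemma:switch}). Subtracting the two instances of \eqref{eq:struct} isolates the probability of the state $A$. The argument also shows that the least number of coherent systems on which \eqref{eq:struct} must be checked is $2^n-n-1$ (Proposition~\ref{prop:min}). When $F$ has no ties, it applies to \eqref{eq:prob} as well (Theorem~\ref{thm:alt}).

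Comparing two monotone Boolean functions that differ at one set is a familiar device in the study of power indices; see Laruelle and Valenciano~\cite{LarVal01} and Malawski~\cite{Mal02}. Our contribution is to apply it to $k$-out-of-$n$ systems, where it can be made to preserve coherence. None of the proofs below depends on a cited result.

Throughout, $t>0$ is fixed and $W=\{i\in[n]:X_i>t\}$ is the random set of components working at time $t$. For $A\subseteq[n]$ we put
$$
p(A)=\Pr(W=A)\qquad\text{and}\qquad\overline{p}(A)=\frac{\Pr(|W|=|A|)}{\binom{n}{|A|}}\,.
$$
Thus $\overline{p}(A)$ is the average of $p$ over the sets of size $|A|$. The states $\chi_1(t),\ldots,\chi_n(t)$ are exchangeable exactly when $p(A)$ depends only on $|A|$, that is, when $p=\overline{p}$.

\section{Decomposition based on the structure signature}

In this section $F$ is arbitrary; in particular, ties are allowed. We begin by computing the error in \eqref{eq:struct}. This is the computation of \cite[Props.~1 and~3]{MMW11}, written as a telescoping sum.

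\begin{proposition}\label{prop:error}
For $\phi\in\Phi_n$, the left side of \eqref{eq:struct} minus its right side equals
\begin{equation}\label{eq:error}
\sum_{A\subseteq[n]}\big(p(A)-\overline{p}(A)\big)\,\phi(A).
\end{equation}
\end{proposition}

\begin{proof}
The left side is $\Pr(\phi(W)=1)=\sum_A p(A)\,\phi(A)$. With $j=n-k+1$, the event $X_{k:n}>t$ is the event $|W|\geqslant j$. Since $\phi_0=0$, the right side is therefore
\[
\E\bigg[\sum_{j=1}^{|W|}(\phi_j-\phi_{j-1})\bigg]=\E\big[\phi_{|W|}\big]=\sum_{A\subseteq[n]}\overline{p}(A)\,\phi(A).\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma:switch}
Let $n\geqslant 3$ and $\varnothing\neq A\subsetneq[n]$. There are two functions in $\Phi_n$ that differ at $A$ and nowhere else.
\end{lemma}

\begin{proof}
Let $k=\max(|A|,2)$, so that $2\leqslant k\leqslant n-1$ and $|A|\in\{k-1,k\}$. Let $\theta_k(B)=\Ind(|B|\geqslant k)$, and let $\psi_A$ be obtained from $\theta_k$ by switching the value at $A$. Both functions equal $0$ on the sets of size less than $|A|$ and $1$ on the sets of size greater than $|A|$, so both are nondecreasing.

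Fix $i\in[n]$ and consider the pairs $\{B,B\cup\{i\}\}$ with $i\notin B$ and $|B|=k-1$. There are $\binom{n-1}{k-1}\geqslant 2$ of them and no set belongs to two, so some pair does not contain $A$. On that pair $\theta_k$ and $\psi_A$ agree, with value $0$ at $B$ and $1$ at $B\cup\{i\}$. Hence $i$ is essential for both.
\end{proof}

\begin{theorem}[{\cite[Thm.~4]{MMW11}}]\label{thm:main}
Let $n\geqslant 3$ and $t>0$, and let $F$ be arbitrary. Formula \eqref{eq:struct} is valid for all $\phi\in\Phi_n$ if and only if the states $\chi_1(t),\ldots,\chi_n(t)$ are exchangeable.
\end{theorem}

\begin{proof}
If $p=\overline{p}$, then \eqref{eq:error} vanishes for all $\phi$. Conversely, suppose that \eqref{eq:error} vanishes on $\Phi_n$. For $\varnothing\neq A\subsetneq[n]$, subtracting its values at the two functions of Lemma~\ref{lemma:switch} gives $p(A)=\overline{p}(A)$. The same equality holds for $\varnothing$ and $[n]$, each of which is the only set of its size.
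\end{proof}

\begin{remark}
For $n=3$, the proof compares the majority system $\theta_2$ with the systems which, in Boolean notation and up to relabeling, are
$$
\psi_{\{1\}}=x_1\vee(x_2\wedge x_3)\qquad\text{and}\qquad\psi_{\{2,3\}}=x_1\wedge(x_2\vee x_3).
$$
For $n=2$ the theorem is false: only the series and parallel systems are coherent, and both satisfy \eqref{eq:struct} whatever $F$ is.
\end{remark}

The proof also tells us how many systems have to be checked. Call $\Psi\subseteq\Phi_n$ a \emph{test family} if, for every $F$, the validity of \eqref{eq:struct} at time $t$ for all $\phi\in\Psi$ implies that the states at time $t$ are exchangeable.

\begin{proposition}\label{prop:min}
For $n\geqslant 3$, the least size of a test family is $2^n-n-1$.
\end{proposition}

\begin{proof}
Let $V$ be the space of functions $\lambda\colon 2^{[n]}\to\R$ with $\sum_{|A|=j}\lambda(A)=0$ for $j=0,\ldots,n$. It has dimension $2^n-n-1$ and contains $p-\overline{p}$. Hence \eqref{eq:error} equals $0$ at each $\theta_k$ and $\pm(p(A)-\overline{p}(A))$ at $\psi_A$. A member of $V$ that vanishes at all but one of the sets of a given size also vanishes at the remaining one. So the functions $\psi_A$, with one set $A$ of each size $1,\ldots,n-1$ left out, form a test family with at most $2^n-n-1$ members.

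If $|\Psi|<\dim V$, then some nonzero $\lambda\in V$ satisfies $\sum_A\lambda(A)\,\phi(A)=0$ for all $\phi\in\Psi$. For small $\varepsilon>0$, the function $p=2^{-n}+\varepsilon\lambda$ is a probability distribution on $2^{[n]}$. Draw $W$ from it, and set $X_i=2t$ for $i\in W$ and $X_i=t/2$ otherwise. Then $p-\overline{p}=\varepsilon\lambda\neq 0$, so the states are not exchangeable, although \eqref{eq:struct} holds on $\Psi$.
\end{proof}

\section{Decomposition based on the probability signature}

We turn to \eqref{eq:prob} and suppose that $F$ has \emph{no ties}, meaning that the lifetimes are almost surely distinct. For $0\leqslant j\leqslant n$, let $L_j$ be the set of the $j$ longest-lived components. The \emph{relative quality function} of \cite{MarMat11} is $q(A)=\Pr(L_{|A|}=A)$.

\begin{theorem}[{\cite[Thm.~6]{MMW11}}]\label{thm:alt}
Let $n\geqslant 3$ and $t>0$, and let $F$ have no ties. Formula \eqref{eq:prob} is valid for all $\phi\in\Phi_n$ if and only if
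\begin{equation}\label{eq:q}
p(A)=q(A)\,\Pr(|W|=|A|)\qquad\text{for all }A\subseteq[n].
\end{equation}
\end{theorem}

\begin{proof}
The $k$th failure reduces the set of working components from $L_{n-k+1}$ to $L_{n-k}$, so $\Ind(T=X_{k:n})=\phi(L_{n-k+1})-\phi(L_{n-k})$ almost surely. Taking expectations recovers the formula of \cite[Thm.~3]{MarMat11},
$$
\Pr(T=X_{k:n})=\phi^q_{n-k+1}-\phi^q_{n-k},\qquad\text{where}\quad\phi^q_j=\sum_{|A|=j}q(A)\,\phi(A).
$$
As in Proposition~\ref{prop:error}, the right side of \eqref{eq:prob} telescopes to $\E[\phi^q_{|W|}]$. The error in \eqref{eq:prob} is thus
$$
\sum_{A\subseteq[n]}\big(p(A)-q(A)\,\Pr(|W|=|A|)\big)\,\phi(A),
$$
which vanishes under \eqref{eq:q}. Conversely, if it vanishes on $\Phi_n$, then Lemma~\ref{lemma:switch} and a subtraction give \eqref{eq:q} for $\varnothing\neq A\subsetneq[n]$. The two remaining cases hold because $q(\varnothing)=q([n])=1$.
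\end{proof}

\begin{remark}
Let $n\geqslant 3$, and let $\delta_A$ be the function equal to $1$ at $A$ and $0$ elsewhere. By Lemma~\ref{lemma:switch}, $\delta_A$ is a difference of two members of $\Phi_n$ when $\varnothing\neq A\subsetneq[n]$, while $\delta_{[n]}$ is the series system, which is itself coherent. Hence $\Phi_n$ spans the space of all real functions on $2^{[n]}$ that vanish at $\varnothing$. This is the fact that \cite[Appendix~A]{MMW11} serves to establish, so Lemma~\ref{lemma:switch} can replace that appendix throughout \cite{MMW11} and in the proof of \cite[Prop.~3.7]{MMNP17}.
\end{remark}

\end{document}
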